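# Almost Sure Stability of SGD Has No Computable Characterization, Even for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear stability analysis aims to read off, from the per-example Hessians at a minimum, whether stochastic gradient descent (SGD) can converge there. For the mean square of the iterates this is an eigenvalue problem. We prove that for the trajectories themselves it is undecidable, even for linear least squares with batch size one and a data set of fixed size. The largest stable learning rate cannot be approximated either. It always lies between $2/\max_i\|x_i\|^2$ and $2/\min_i\|x_i\|^2$, and in the worst case no algorithm improves the ratio of these two bounds by more than a factor of three. The proof simulates a Diophantine equation by orthogonal projections, and uses a $p$-adic change of basis to make the simulation sound for every order in which examples can be drawn. For general positive semidefinite Hessians, we also prove that almost sure and first-moment stability are undecidable at every batch size. At batch size one, stability of an integer moment is decidable exactly when its order is even.

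## 1 Introduction

A model that interpolates its training data usually has many global minima, and SGD with a constant learning rate is repelled by some of them. This has led to a theory of implicit regularization based on *linear stability* (Wu et al., 2018; Ma & Ying, 2021; Wu et al., 2022). Its goal is a criterion that takes the learning rate, the batch size and the per-example Hessians, and tells whether SGD stays at the minimum.

Dexter et al. (2024) proposed such a criterion for arbitrary positive semidefinite (PSD) Hessians, based on a measure of their mutual coherence. Three notions of stability occur in their paper. The main theorem is stated for the expected norm of the product of Jacobians, the proof works with the expected squared norm, and the experiments follow individual trajectories. They also raise the question of whether divergence can be determined efficiently when the Hessians are PSD.

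For the squared norm an exact spectral criterion is known (Ma & Ying, 2021; Mulayoff & Michaeli, 2024). However, a moment can be dominated by rare runs. Whether a run actually converges is governed by a Lyapunov exponent (Ziyin et al., 2023; Chemnitz & Engel, 2024), and one would like a coherence condition, or any other effective condition, for its sign. The special form of SGD gives some reason for hope: its Jacobians are symmetric, and in least squares each is a rank-one perturbation of the identity. We show that no such characterization exists.

**Contributions:**

- We prove that almost sure stability of SGD is undecidable for least squares with batch size one (Theorem 1). No algorithm separates data on which SGD reaches the minimum in finitely many steps from data on which it diverges exponentially.
- We determine, up to a factor of three, how well the largest stable learning rate can be computed in the worst case (Corollary 1). The optimal bounds use only the norms of the examples.
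- We deduce that the almost sure convergence rate of the randomized Kaczmarz method cannot be approximated by any algorithm (Corollary 2).
- For general PSD Hessians, we prove undecidability of almost sure and first-moment stability at every batch size, including under the Bernoulli sampling of Dexter et al. (Theorem 2). We also classify the integer moments (Theorem 3).

**Related Work:** The difference between mean-square and almost sure stability is discussed by Ziyin et al. (2023), and more recently by Meterez et al. (2026) and Cai et al. (2026). Chemnitz & Engel (2024) show that, at regular minima of overparameterized models, the sign of the Lyapunov exponent decides whether nonlinear SGD can accumulate there.

For unrestricted matrices, Paterson (1970) proved that *mortality*, the existence of a zero product, is undecidable. Tsitsiklis & Blondel (1997) deduced that Lyapunov exponents are uncomputable. This is the closest earlier result, and we compare with it in Section 3.2.1. Eisert et al. (2012) transferred mortality to sequences of generalized quantum measurements.

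Several of our tools are borrowed. Encoding Hilbert's tenth problem in matrix products is an established method (see Bell et al., 2008). Proving that a product is nontrivial by examining it at a prime is familiar from constructions of free linear groups (Tits, 1972). Our first-moment argument compares $\mathbb E|f|$ with $\mathbb E f$, an idea that appears in Protasov (2010) for invariant cones and in Kiefer (2018) for hidden Markov models.

## 2 Problem Formulation

Let the loss be an average of $n$ per-example losses with a common minimum at $0\in\mathbb R^d$. Let $H_i\succeq0$ be their Hessians at this point, and let $H=\frac1n\sum_iH_i$. We assume $H\succ0$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 1 (Linearized SGD Dynamics).** Given a learning rate $\eta>0$ and a batch size $B$, set
$$J_t=I-\frac\eta B\sum_{i\in S_t}H_i,\qquad \Phi_k=J_k\cdots J_1,\qquad w_k=\Phi_kw_0,$$
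where the batches $S_t$ are i.i.d. Under *uniform sampling*, $S_t$ is a uniformly random subset of size $B$. Under *Bernoulli sampling*, it contains each index independently with probability $B/n$.

By *least squares* we mean $H_i=x_ix_i^T$ with all $x_i\neq0$, $B=1$ and uniform sampling. In that case Definition 1 is exactly SGD on a consistent linear regression problem, with no linearization error.

By Furstenberg & Kesten (1960), almost surely
$$\lim_{k\to\infty}\frac1k\log\|\Phi_k\|=\gamma(\eta):=\inf_{k\ge1}\frac1k\,\mathbb E\log\|\Phi_k\|\in[-\infty,\infty).\tag{1}$$

**Definition 2 (Stability).** SGD is *almost surely stable* if $\gamma(\eta)<0$, and *almost surely divergent* if $\gamma(\eta)>0$. It is *stable in the $\alpha$-th moment* if $\sup_k\mathbb E\|\Phi_k\|^\alpha<\infty$.

In the first case, almost every run converges exponentially from every starting point. In the second, almost every run diverges exponentially from almost every starting point. Inputs to algorithms are rational and given exactly, and running time is unrestricted.

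## 3 The Limits of Hessian Geometry in SGD Stability

### 3.1 The Largest Stable Learning Rate

Let $\eta_{\max}=\sup\{\eta:\gamma(\eta)<0\}$. For least squares,
$$\frac{2}{\max_i\|x_i\|^2}\ \le\ \eta_{\max}\ \le\ \frac{2}{\min_i\|x_i\|^2}.\tag{2}$$
Indeed, below the left endpoint $\mathbb EJ_1^2\prec I$, and above the right endpoint no step shortens any vector.

Suppose one example has squared norm $\kappa\gg1$ and all others have norm one. Then (2) reads $2/\kappa\le\eta_{\max}\le2$, and the geometry of the data determines the position of $\eta_{\max}$ in this range.

**First Setting:** If the examples are mutually orthogonal, nothing damps the direction of the large example, and $\eta_{\max}=2/\kappa$.

**Second Setting:** If they are all parallel ($d=1$), a unit example removes the entire error at $\eta=1$, and $\eta_{\max}>1$.

These cases suggest that a suitable measure of alignment should locate $\eta_{\max}$, at least roughly. Our main theorem shows that no computable measure can even tell the two ends of the range apart.

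### 3.2 Undecidability for Least Squares

**Theorem 1.** *There are fixed integers $n$ and $d$ such that the following holds for every $\kappa_*\in\mathbb N$. Consider least squares data $x_0,\dots,x_{n-1}\in\mathbb Q^d$ with $\|x_0\|^2=\kappa\ge\kappa_*$ and $\|x_i\|=1$ for $i\ge1$. No algorithm decides which of the following holds, even when promised that one of them does.*

**(A)** *At $\eta=1$, SGD almost surely reaches the minimum in finitely many steps from every starting point. Moreover, it is almost surely stable for all learning rates and data in an open neighborhood of the given ones.*

**(B)** *SGD is almost surely divergent for every $\eta\ge3/\kappa$.*

*More precisely, from a polynomial $F$ as in Fact 1 of the appendix one can compute such a data set. It satisfies (A) if $F$ has an integer zero, and (B) otherwise.*

All proofs are in Appendix A. In both cases $\lambda_1(H)\ge\kappa/n$. For large $\kappa$, therefore, gradient descent and the mean square of SGD are both far beyond their stability thresholds at $\eta=1$.

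Theorem 1 is a worst-case statement. The sizes $n$ and $d$ are very large, and the interval of stable learning rates around $1$ in case (A) may be extremely short. The theorem does not exclude criteria for generic data, for most learning rates, or for the smallest unstable learning rate.

#### 3.2.1 Comparison to prior work

Tsitsiklis & Blondel (1997) observe that a product of integer matrices is either zero or has norm at least one. Paterson's theorem then makes it impossible to distinguish $\gamma=-\infty$ from $\gamma\ge0$. We keep this link with mortality, but three obstacles prevent their result from applying to SGD.

First, SGD Jacobians are symmetric, and symmetry can remove hardness altogether. For example, the joint spectral radius of a symmetric family is just the largest norm in the family.

Second, a least squares step changes only one direction. A matrix of higher rank has to be simulated by several steps, and SGD also draws those steps partially and in every other order. A single unintended zero product would make $\gamma=-\infty$ and invalidate the reduction.

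Third, mortality concerns one learning rate, whereas (B) requires $\gamma>0$ on a half-line. The continuity theorem for Lyapunov exponents (Avila et al., 2023) assumes invertible matrices, so it does not apply at $\eta=1$.

### 3.3 Optimality of Theorem 1

The endpoints in (2) have ratio $\kappa=\max_i\|x_i\|^2/\min_i\|x_i\|^2$. This is essentially the best guarantee available.

**Corollary 1.** *Fix $\kappa_*\in\mathbb N$, and consider least squares data of the size in Theorem 1.*

*(i) Suppose an algorithm always returns rationals with $0<\eta_-\le\eta_{\max}\le\eta_+$. Then $\eta_+/\eta_->\kappa/3$ on some data set with $\kappa\ge\kappa_*$.*

*(ii) Suppose a procedure, which need not halt, accepts only data on which SGD with $\eta=1$ is almost surely divergent. Then it fails to accept some data set of type (B) with $\kappa\ge\kappa_*$.*

Part (ii) applies to every sufficient condition built from eigenvalues, norms and roots of the Hessians, since such conditions can be evaluated exactly. It also applies to proof search. In any sound, recursively axiomatized theory, there is a regression problem on which SGD diverges but cannot be proved to diverge.

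Stability, in contrast, always has a finite certificate. Formula (1) also holds with the Frobenius norm, so $\gamma<0$ exactly when $\mathbb E\log\|\Phi_k\|_F<0$ for some $k$. For each $k$ this is an inequality between rational numbers. Almost sure stability is therefore exactly as hard as the halting problem.

### 3.4 Settings Without a Tuned Learning Rate

The special value $\eta=1$ can arise without being chosen. Take the model $(1+\theta^2)\langle x,w\rangle$ with squared loss, zero labels and the data of Theorem 1. Its minima are the points $(\theta,0)$. The linearized dynamics of $w$ at such a point are those of least squares with learning rate $\eta(1+\theta^2)^2$. So for *every* $\eta\in[3/\kappa,1]$, a nonempty open set of minima is stable in case (A), and no minimum is stable in case (B).

The randomized Kaczmarz method (Strohmer & Vershynin, 2009) has no learning rate at all. On a system with unit rows it is least squares SGD with $\eta=1$, and its almost sure convergence factor per step is $e^\gamma\in[0,1)$.

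**Corollary 2.** *For every rational $\delta\in(0,1)$, no algorithm separates rational systems with unit rows on which randomized Kaczmarz almost surely terminates in finitely many steps from those on which $e^\gamma\ge1-\delta$.*

## 4 Simulating a Diophantine Equation with Single Examples

The following lemma overcomes the first two obstacles of Section 3.2.1.

**Lemma 1.** *From a polynomial $F$ as in Fact 1 one can compute unit vectors $y,x_1,\dots,x_{n-1}\in\mathbb Q^d$, a vector $z_0\in\mathbb Z^d$ with $\|z_0\|^2=2$, and an odd prime $p$, where $n$ and $d$ do not depend on $F$. For a positive integer $\Omega$ not divisible by $p$, put*
$$x_0=\frac\Omega p\,z_0,\qquad Q_i=I-x_ix_i^T,\qquad Q_\infty=-\tfrac12z_0z_0^T.$$
*Then the following hold.*

*(i) $Q_{d-1}\cdots Q_1=yy^T$. Each of the sets $\{x_i:i\ge1\}$ and $\{Q_iy:i\ge1\}$ spans $\mathbb R^d$.*

*(ii) If $F$ has an integer zero, some product of matrices from $Q_1,\dots,Q_{n-1}$ is zero.*

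*(iii) If $F$ has no integer zero, then $y^TWy\ne0$ for every product $W$ of matrices from $Q_0,\dots,Q_{n-1}$. This remains true with $Q_0$ replaced by $Q_\infty$.*

We first encode $F$ in orthogonal projections with large kernels. Each projection is then implemented by a *family* of examples forming an orthonormal basis of its kernel. Drawing the whole family performs the projection, whichever basis is used.

The choice of basis is what controls the unintended products. We choose a basis whose vectors, once a power of $p$ is cleared from their denominators, are all parallel modulo $p$. Drawing only part of a family then acts modulo $p$ as a known rank-one matrix. We arrange that a computation interrupted by such a matrix can never output zero.

## 5 Other Batch Sizes and Moment Stability

We now allow Hessians of any rank, as Dexter et al. (2024) do. Part (ii) below concerns the notion of divergence in which their main theorem is stated.

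**Theorem 2.** *Fix $\eta=1$, any $B\ge1$, and either sampling scheme. Given rational PSD matrices $H_1,\dots,H_n$:*

*(i) no algorithm separates the case $\gamma=-\infty$ from the case $\gamma>0$;*

*(ii) no algorithm separates the case in which $\mathbb E\|\Phi_k\|$ is bounded from the case in which it grows exponentially.*

**Theorem 3.** *Fix an integer $\alpha\ge1$, and use uniform sampling with $B=1$. Stability in the $\alpha$-th moment, for rational PSD Hessians and rational $\eta$, is decidable if and only if $\alpha$ is even.*

The moment results differ from Theorem 1 in that their stable instances lie exactly on the stability boundary. They rule out exact criteria, but not approximations.

## 6 Conclusion

Mean-square stability of SGD has an exact effective characterization. Almost sure and first-moment stability have none. For trajectories, the failure already occurs in least squares, and it covers essentially the whole range left open by the norms of the examples. Some questions remain.

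- Our examples are linearly dependent. Does Theorem 1 hold when their Gram matrix is nonsingular?
- Theorem 2 uses Hessians of high rank. Does either part hold for Hessians of rank one at every batch size?
- What is the complexity of approximating the smallest almost surely unstable learning rate when $H$ is badly conditioned?

## A Proofs

### A.1 Proof preliminaries

**Notation:** A rational number is *$p$-integral* if $p$ does not divide its reduced denominator. It is a *unit* if $p$ does not divide its numerator either. Congruences modulo $p$ are entrywise, and include the assertion that both sides are $p$-integral.

**Fact 1 (Davis–Putnam–Robinson–Matiyasevich; see Matiyasevich, 1993).** There are $N$ and $K$ such that the halting problem reduces to deciding whether a polynomial $F\in\mathbb Z[t_1,\dots,t_N]$ of degree at most $K$, with $F(0)\ne0$, has an integer zero. In particular, the polynomials of this form without an integer zero are not recursively enumerable.

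The restriction $F(0)\neq0$ is harmless, since it can be checked directly.

**Fact 2 (Lagrange; Hilbert–Waring).** Every positive rational is a sum of four rational squares. For each $\alpha\in\mathbb N$ there is $G_\alpha$ such that every positive rational is a sum of $G_\alpha$ $\alpha$-th powers of nonnegative rationals.

Both follow from the integer versions by writing $a/b=ab^{\alpha-1}/b^\alpha$.

Let $\Gamma=SL_3(\mathbb Z)^N$, with transposition acting on each factor. For $g=(g^{(1)},\dots,g^{(N)})\in\Gamma$, write $F(g)=F(g^{(1)}_{12},\dots,g^{(N)}_{12})$. Then $F$ has an integer zero if and only if $F(g)=0$ for some $g\in\Gamma$.

**Lemma 2.** *There are $g_1=I,g_2,\dots,g_s\in\Gamma$ such that every element of $\Gamma$ is a product of elements $g_jg_j^T$.*

*Proof.* It suffices to treat one factor. Let $\Delta$ be the semigroup generated by all $gg^T$ with $g\in SL_3(\mathbb Z)$. It is a group, because $(gg^T)^{-1}=g^{-T}(g^{-T})^T$. It is normal, because
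$$a(gg^T)a^{-1}=(ag)(ag)^T(aa^T)^{-1}.$$
Let $E_{ab}$ be the identity with an extra $1$ in position $(a,b)$, $a\ne b$, and let $P=E_{12}E_{12}^T\in\Delta$. Then $PE_{23}P^{-1}E_{23}^{-1}=E_{13}$ lies in $\Delta$. The twelve matrices $E_{ab}^{\pm1}$ are conjugate to $E_{13}$ in $SL_3(\mathbb Z)$, and they generate $SL_3(\mathbb Z)$ as a semigroup. Expressing them takes finitely many elements $gg^T$. ∎

**Lemma 3.** *There is a homomorphism $\rho:\Gamma\to GL_m(\mathbb Z)$, depending only on $N$ and $K$, with $\rho(g^T)=\rho(g)^T$ and the following property. From $F$ one can compute $u,v,v',h\in\mathbb Z^m$ such that, for all $g\in\Gamma$,*
$$v^T\rho(g)u=F(g)^2,\qquad v'^T\rho(g)u=2F(g)^2-1,\qquad a^T\rho(g)a\ge1\quad(a\in\{u,v,v'\}),\tag{3}$$
$$\rho(g)h=h,\qquad h^Tu=h^Tv=1,\qquad h^Th=2.\tag{4}$$

*Proof.* Every monomial of degree at most $K$ in the numbers $g^{(j)}_{12}$ is an entry of $(1\oplus g^{(1)}\oplus\dots\oplus g^{(N)})^{\otimes K}$. Let $\rho_0$ be the direct sum of one copy of this representation for each monomial. The coefficients of $F$ give integer vectors with $v_0^T\rho_0(g)u_0=F(g)$. Take $\rho=(\rho_0\otimes\rho_0)\oplus I_2$ and
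$$u=(u_0\otimes u_0,1,0),\quad v=(v_0\otimes v_0,0,1),\quad v'=(2v_0\otimes v_0,-1,0),\quad h=(0,1,1).\qquad∎$$

We use the index set $\mathcal J=\{1,\dots,s,u,v\}$. Put $A_j=\rho(g_j)$ for $j\le s$, and $A_u=u$, $A_v=v$. Let $P_j=A_jA_j^T$. By Lemma 2, the products of $P_1=I,P_2,\dots,P_s$ are exactly the matrices $\rho(g)$.

### A.2 Proofs

**Proof of Lemma 1**

*Step 1: projections.* Choose an integer $c>\max_j\|A_j\|$. The matrix $I-c^{-2}A_j^TA_j$ is rational and positive definite. Its $LDL^T$ factorization and Fact 2 give a rational matrix $T_j$ with $4m$ rows such that
$$T_j^TT_j=I-c^{-2}A_j^TA_j.$$

Let $\mathbb Q^d$ be the orthogonal sum of a *shared* space $\mathbb Q^m$ and, for each $j\in\mathcal J$, a *private* space $\mathbb Q^{4m}\oplus\mathbb Q^4$. We define three objects supported on the shared space and the $j$-th private space. In these coordinates they are
$$U_j=\begin{pmatrix}A_j/c\\ T_j\\ 0\end{pmatrix},\qquad 
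a_j=\begin{pmatrix}h\\ -T_j(T_j^TT_j)^{-1}A_j^Th/c\\ 0\end{pmatrix},\qquad 
b_j=\begin{pmatrix}0\\0\\ *\end{pmatrix}.$$
The last four coordinates of $b_j$ are chosen by Fact 2 so that $\|b_j\|=\|a_j\|$. Then $U_j^TU_j=I$, and $a_j,b_j$ are nonzero orthogonal vectors in $N_j=\ker U_j^T$. Objects with different indices overlap only in the shared space.

*Step 2: a generic basis.* Rational Householder reflections extend the columns of $U_j$ to a rational orthonormal basis of $\mathbb Q^d$. Hence $N_j$ has a rational orthonormal basis $(e_{jk})_k$. We may choose it so that
$$\omega_{j,S}:=\sum_{k\in S}\big(e_{jk}^Ta_j+\sqrt{-1}\,e_{jk}^Tb_j\big)^2\ne0$$
for every nonempty proper subset $S$ of the basis indices.

To see this, fix $S$ and rotate the basis by an element of $SO(N_j)$. The sum is a real-analytic function on this connected group. It equals $\|a_j\|^2$ when a basis vector indexed by $S$ is parallel to $a_j$ and one outside $S$ is parallel to $b_j$. So it is nonzero on a dense open set. There are finitely many $S$, and rational rotations are dense by the Cayley transform. A suitable basis therefore exists, and exhaustive search finds one.

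*Step 3: the examples.* Choose a prime $p\equiv1\pmod 4$ such that all entries of $U_j,a_j,b_j,e_{jk}$ are $p$-integral, and all the numbers $c$, $\|a_j\|^2$, $|\omega_{j,S}|^2$ are units. Only finitely many primes fail these conditions. Choose an integer $\tau$ with $\tau^2\equiv-1\pmod p$, and set
$$z_j=a_j+\tau b_j,\qquad \nu_j=\|z_j\|^2=(1+\tau^2)\|a_j\|^2,\qquad x_{jk}=e_{jk}-\frac{2z_j^Te_{jk}}{\nu_j}\,z_j .$$
The vectors $(x_{jk})_k$ are the image of $(e_{jk})_k$ under a reflection of $N_j$. They form a rational orthonormal basis of $N_j$, which we call *family $j$*.

Let $x_1,\dots,x_{n-1}$ list all the families, beginning with the $d-1$ members of family $u$. Let $y=U_u$, and let $z_0$ be the vector $h$ placed in the shared space. The example $x_0$ alone forms *family $0$*. The numbers $n$ and $d$ depend only on $m$ and $s$.

For nonempty proper $S$,
$$\sum_{k\in S}(z_j^Te_{jk})^2\equiv\operatorname{Re}\omega_{j,S}+\tau\operatorname{Im}\omega_{j,S}\pmod p.$$
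This is a unit, because its product with $\operatorname{Re}\omega_{j,S}-\tau\operatorname{Im}\omega_{j,S}$ is congruent to $|\omega_{j,S}|^2$. In particular, each $z_j^Te_{jk}$ is a unit. Since $\nu_j\equiv0\pmod p$,
$$\nu_jx_{jk}\equiv-2(z_j^Te_{jk})\,z_j\pmod p.\tag{5}$$

*Step 4: runs.* A *run* is a nonempty product of matrices $Q_i$ from a single family. Within a family $j\in\mathcal J$ these are commuting projections. A run therefore equals $I-\sum_{k\in S}x_{jk}x_{jk}^T$, where $S$ is the set of members that occur.

If all members occur, we call the run *complete*. It then equals $U_jU_j^T$. Otherwise, (5) gives
$$\nu_j^2\Big(I-\sum_{k\in S}x_{jk}x_{jk}^T\Big)\equiv-4\Big(\sum_{k\in S}(z_j^Te_{jk})^2\Big)z_jz_j^T\pmod p.$$

For family $0$, put $\kappa=2\Omega^2/p^2$. Then $Q_0^r=I+\frac12\big((1-\kappa)^r-1\big)z_0z_0^T$ and $(1-\kappa)^{-1}\equiv0\pmod p$. Hence, for $r\ge1$,
$$(1-\kappa)^{-r}Q_0^r\equiv\tfrac12z_0z_0^T\pmod p.$$
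Also $Q_\infty^r=\pm\frac12z_0z_0^T$.

Call a run *defective* if it is incomplete or belongs to family $0$. We have shown:
$$\text{a defective run of family } j \text{ has a nonzero rational multiple congruent to } z_jz_j^T \text{ modulo } p.\tag{6}$$

*Step 5: proof of (i).* A complete run of family $u$ equals $yy^T$, and its members fix $y$. By (5) and $z_v^Ty=h^Tu/c=1/c$, each $x_{vk}^Ty$ is nonzero. So the span of the vectors $Q_iy$ contains $y$ and every $x_{vk}$. The latter span the hyperplane orthogonal to $U_v$. This hyperplane does not contain $y$, since $U_v^Ty=F(0)^2/c^2\ne0$. Thus the $Q_iy$ span $\mathbb R^d$. The examples also span, because family $u$ spans $y^\perp$ and $x_{v1}\notin y^\perp$.

*Step 6: proof of (ii).* Let $F(g)=0$, and write $\rho(g)=P_{j_1}\cdots P_{j_r}$ with all $j_l\le s$. By deleting or inserting factors $P_1=I$, we can make consecutive indices distinct. Since $U_j^TU_l=c^{-2}A_j^TA_l$ for $j\ne l$, the product of complete runs of the families $v,j_1,\dots,j_r,u$ is
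$$c^{-2r-2}\,U_v\,\big(v^T\rho(g)u\big)\,U_u^T=0.$$

*Step 7: proof of (iii).* Multiply $W$ on both sides by a complete run of family $u$. The result is $(y^TWy)\,yy^T$. Divide this longer product into maximal runs. If there is only one, then $y^TWy=1$.

Otherwise, cut the product at every complete run of family $u$ or $v$. These runs have rank one, so $y^TWy$ is a product of scalars
$$\xi=U_a^TR_1\cdots R_rU_b,\qquad a,b\in\{u,v\},\quad r\ge0.$$
Each $R_l$ is either defective or a complete run of a family $j\le s$. Neighboring factors, including $U_a$ and $U_b$, belong to different families. It remains to show $\xi\ne0$.

If no $R_l$ is defective, then $\xi=c^{-2r-2}a^T\rho(g)b$ for some $g\in\Gamma$. This is nonzero by (3), since $F$ has no integer zero. Here we use $u^T\rho(g)v=F(g^T)^2$.

If some $R_l$ is defective, rescale the defective runs as in (6). All factors are now $p$-integral, so modulo $p$ we may replace each defective run by $z_jz_j^T$. Neighboring factors overlap only in the shared space, where $z_j$ equals $h$ and $U_j$ equals $A_j/c$. Thus a nonzero multiple of $\xi$ is congruent to
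$$a^TC_1\cdots C_r\,b,$$
where $C_l=hh^T$ for a defective run and $C_l=P_j$ for a complete run of family $j$. At least one factor is $hh^T$. The expression therefore splits into terms $a^T\rho(g)h$, $h^T\rho(g)h$ and $h^T\rho(g)b$. By (4), each is $1$ or $2$. Since $p$ is odd, their product is a unit, and $\xi\ne0$. ∎

**Proof of Theorem 1**

Take the data of Lemma 1, so that $\kappa=2\Omega^2/p^2$. We will compute a threshold $\kappa_0\ge4$ from $F$, and choose $\Omega$ with $\kappa\ge\max(\kappa_0,\kappa_*)$. All constants below are independent of $\Omega$. They can be computed without knowing whether $F$ has a zero.

Suppose $F$ has an integer zero. By Lemma 1(ii), some sequence of $\ell$ examples has product zero at $\eta=1$. This sequence is almost surely drawn at some time. Moreover, $\mathbb E\log\|\Phi_\ell\|$ tends to $-\infty$ as the learning rate and data tend to the given ones. By (1), $\gamma<0$ in a neighborhood. This proves (A).

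From now on suppose $F$ has no integer zero. We prove (B) in three steps.

*Step 1: a lower bound at $\eta=1$ that is uniform in $\kappa$.* Consider a sequence of $\ell\ge1$ examples in which $x_0$ occurs $r$ times. Let $W(\eta)$ be the product of its Jacobians, and put $\widetilde W(\eta)=\kappa^{-r}W(\eta)$.

Choose an integer $D\ge2$ such that $Dy$, $Dz_0z_0^T/(2p^2)$ and all $DQ_i$ with $1\le i<n$ have integer entries. Then $DQ_0$ and $DQ_\infty$ have integer entries too. We claim that
$$|y^T\widetilde W(1)y|\ge D^{-7\ell^2}.\tag{7}$$

Let $W_\infty$ be $W(1)$ with $Q_0$ replaced by $Q_\infty$. By Lemma 1(iii), both $y^TW(1)y$ and $y^TW_\infty y$ are nonzero integer multiples of $D^{-\ell-2}$. So both are at least $D^{-3\ell}$ in absolute value.

The matrices $Q_0/\kappa$, $Q_\infty$ and $Q_i$ ($1\le i<n$) have norm at most one, and $Q_0/\kappa-Q_\infty=I/\kappa$. Hence $\|\widetilde W(1)-W_\infty\|\le\ell/\kappa$. If $\kappa\ge2\ell D^{3\ell}$, the left side of (7) is at least $\frac12D^{-3\ell}$. Otherwise $\kappa\le D^{4\ell}$, and it is at least $\kappa^{-\ell}D^{-3\ell}\ge D^{-7\ell^2}$. This proves (7).

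*Step 2: learning rates near $1$.* Let $\varepsilon=|1-\eta|$, and first assume $0<\varepsilon\le\varepsilon_0$. The constant $\varepsilon_0\le4^{-4}$ will be fixed below. Each normalized Jacobian is within $\varepsilon$ of its value at $\eta=1$. Each unnormalized Jacobian has smallest singular value at least $\varepsilon$. Therefore
$$\|\widetilde W(\eta)-\widetilde W(1)\|\le(1+\varepsilon)^\ell-1\le2^\ell\varepsilon,\qquad \|W(\eta)w\|\ge\varepsilon^\ell\|w\|.\tag{8}$$

Divide the sampled examples into consecutive blocks of length $d$. Call a block a *reset* if its last $d-1$ examples are $x_1,\dots,x_{d-1}$, in this order. Cutting after each reset divides the sequence into i.i.d. *cycles*. The length $\ell$ of a cycle is $d$ times a geometric variable with success probability $n^{1-d}$. By Lemma 1(i), every cycle satisfies $W(1)=yy^TW(1)$.

Call $w\ne0$ *aligned* if $w/\|w\|$ is within $\varepsilon^{1/2}$ of $y$ or $-y$. Define $\Lambda>0$ by $D^{8\Lambda^2}=\varepsilon^{-1/4}$. In the next two claims we use
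$$\left\|\frac{a}{\|a\|}-\frac{b}{\|b\|}\right\|\le\frac{2\|a-b\|}{\|b\|}.$$

*Claim 1. If $w$ is aligned and the next cycle has length $\ell\le\Lambda$, then $W(\eta)w$ is aligned and $\|W(\eta)w\|\ge\kappa^rD^{-8\ell^2}\|w\|$.*

Take $\|w\|=1$ and put $\vartheta=D^{-7\ell^2}$, so that $\vartheta\ge2^\ell\varepsilon^{1/4}$. The vector $\widetilde W(1)w$ is a multiple of $y$. By (7), its norm is at least $\vartheta-\varepsilon^{1/2}\ge\frac34\vartheta$. By (8), it differs from $\widetilde W(\eta)w$ by at most $2^\ell\varepsilon\le\vartheta\varepsilon^{3/4}$. Hence $\|\widetilde W(\eta)w\|\ge\vartheta/2\ge D^{-8\ell^2}$. The direction of this vector is within $\frac83\varepsilon^{3/4}\le\varepsilon^{1/2}$ of $\pm y$.

*Claim 2. From any $w\ne0$, the next cycle produces an aligned vector with probability at least $n^{-d}$.*

By Lemma 1(i), we can compute $c_0>0$ such that $\max_{1\le i<n}|y^TQ_iw|\ge c_0$ for all unit vectors $w$. With probability $n^{-d}$, the next cycle is the single block consisting of a maximizing example followed by $x_1,\dots,x_{d-1}$. At $\eta=1$, this block maps a unit vector $w$ to a multiple of $y$ of norm at least $c_0$. By (8), the image at $\eta$ is aligned provided $2^{d+1}\varepsilon_0^{1/2}\le c_0$, which we require.

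Start SGD at $y$, and let $\pi_t$ be the probability that the iterate is not aligned after $t$ cycles. The two claims give
$$\pi_{t+1}\le\Pr(\ell>\Lambda)+(1-n^{-d})\pi_t,\qquad\text{so}\qquad \pi_t\le n^d\Pr(\ell>\Lambda).$$
The next cycle is independent of the current iterate. Use Claim 1 when it applies and (8) otherwise. The expected increase of $\log\|w\|$ during that cycle is at least
$$(1-\pi_t)\,\mathbb E[r\mathbf 1_{\ell\le\Lambda}]\log\kappa\;-\;8\,\mathbb E[\ell^2]\log D\;-\;\Big(\mathbb E[\ell\mathbf 1_{\ell>\Lambda}]+\pi_t\,\mathbb E\ell\Big)\log\frac1\varepsilon.\tag{9}$$

Now $\log(1/\varepsilon)=32\Lambda^2\log D$, while $\ell$ has an explicit geometric tail. We can therefore compute $\varepsilon_0$ so that, for all $\varepsilon\le\varepsilon_0$ and all $t$, we have $\Lambda\ge d$, $\pi_t\le\frac12$, and the last subtracted term in (9) is at most $1$.

The single block $x_0,x_1,\dots,x_{d-1}$ shows that $\mathbb E[r\mathbf 1_{\ell\le\Lambda}]\ge n^{-d}$. So (9) is at least
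$$\tfrac12n^{-d}\log\kappa-8\,\mathbb E[\ell^2]\log D-1.$$
Choose $\kappa_0$ so that this is at least $1$ for all $\kappa\ge\kappa_0$. When $\varepsilon=0$, the iterate after each cycle is a multiple of $y$, and the same lower bound follows directly from (7).

The product of the first $t$ cycles thus has expected log-norm at least $t$. The Furstenberg–Kesten theorem applies to the i.i.d. cycle matrices, since $\mathbb E\ell<\infty$. Their exponent is therefore at least $1$. By the law of large numbers it equals $\gamma(\eta)\,\mathbb E\ell$. Hence $\gamma(\eta)>0$ whenever $|1-\eta|\le\varepsilon_0$.

*Step 3: all other learning rates.* Since $\|\Phi_k\|^d\ge|\det\Phi_k|$,
$$\gamma(\eta)\ge\frac1{nd}\log\Big(|\eta\kappa-1|\,|1-\eta|^{n-1}\Big).$$
If $3/\kappa\le\eta\le1/(2n)$, the first factor is at least $2$ and the second exceeds $\frac12$. If $\eta\ge1/(2n)$ and $|1-\eta|\ge\varepsilon_0$, the product is at least $(\kappa/(2n)-1)\,\varepsilon_0^{\,n-1}$, which exceeds $1$ after increasing $\kappa_0$. In both cases $\gamma(\eta)>0$.

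Together with Step 2 this proves (B). Undecidability follows from Fact 1. ∎

**Proof of Corollary 1**

(i) Run the algorithm on the data sets produced by Theorem 1. In case (A), $\eta_+\ge\eta_{\max}>1$. If $\eta_+\le1$ held on every data set of type (B), comparing $\eta_+$ with $1$ would decide whether $F$ has a zero. So some data set of type (B) has $\eta_+>1$. On it, $\eta_-\le\eta_{\max}\le3/\kappa$.

(ii) The procedure accepts no data set of type (A). If it accepted all those of type (B), the polynomials without an integer zero would be recursively enumerable. This contradicts Fact 1. ∎

**Proof of Corollary 2**

Take the rows $x_1,\dots,x_{n-1}$ of Lemma 1, together with $M$ further copies of $x_1$. If $F$ has an integer zero, the method almost surely terminates, by Lemma 1(ii).

Otherwise every product is nonzero. Since $Q_1^2=Q_1$, a product with $j$ factors other than $Q_1$ equals a product of at most $2j+1$ factors. With $D$ as above, its norm is at least $D^{-2j-1}$. A factor differs from $Q_1$ with probability at most $n/M$. Hence $\gamma\ge-2(n/M)\log D$, and we can compute $M$ so that $e^\gamma\ge1-\delta$. ∎

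**Proof of Theorem 2**

Let $n_0=|\mathcal J|$ and $n=Bn_0$. Let $\beta_j>0$, for $j\in\mathcal J$, be rational weights.

- For uniform sampling, take $B$ copies of each Hessian $I+\beta_jP_j$.
- For Bernoulli sampling, take one copy of each $B(I+\beta_jP_j)$, and $n-n_0$ zero Hessians. If $S'\subseteq\mathcal J$ indexes the nonzero Hessians in a batch, its Jacobian is $(1-|S'|)I-\sum_{j\in S'}\beta_jP_j$.

In both cases $J_t=\pm M_t$, where the $M_t$ are i.i.d. copies of
$$M=\mu_0I+\sum_{j\in\mathcal J}\mu_j\beta_jP_j .$$
The random coefficients $\mu_0,\mu_j$ are nonnegative and not all zero, and $\mathbb E\mu_j=1/n_0$ for $j\in\mathcal J$. Under uniform sampling $\mu_0=0$. Under Bernoulli sampling,
$$\mathbb E\mu_0=\mathbb E\big||S'|-1\big|=2(1-1/n_0)^{n_0}<1.$$
For each $j\in\mathcal J$, the event that $\mu_j=1$ and all other coefficients vanish has positive probability. We call this a *pure batch* of type $j$.

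*(i)* Take $\beta_j=2B$ for all $j$. If $F(g)=0$, then $P_v\rho(g)P_u=0$. So a product of pure batches vanishes, and $\gamma=-\infty$.

Suppose $F$ has no integer zero. By (3), $u^TP_{j_1}\cdots P_{j_r}u>0$ for all $j_1,\dots,j_r\in\mathcal J$. Expanding the product gives $u^TM_k\cdots M_1u>0$. Every $M_t$ has integer entries, and these are even for a pure batch. Hence this number is at least $2^{k'}$, where $k'$ counts the pure batches. The law of large numbers gives $\gamma>0$.

*(ii)* Redefine $P_v=v'v'^T$, and put $\theta=1-\mathbb E\mu_0>0$. For $j\ne u$, choose $\beta_j$ with $\beta_j\|P_j\|<\theta$. Set
$$A=\frac1{n_0}\sum_{j\ne u}\beta_jP_j,\qquad \beta_u=\frac{n_0}{u^T(\theta I-A)^{-1}u}.\tag{10}$$
Then $\overline M=\mathbb EM$ is PSD. By Cauchy–Schwarz,
$$I-\overline M=(\theta I-A)-\frac{uu^T}{u^T(\theta I-A)^{-1}u}\succeq0 .$$
This matrix annihilates $(\theta I-A)^{-1}u$. So $\|\overline M\|=1$, and $\overline M$ has an eigenvector with eigenvalue $1$ that is not orthogonal to $u$.

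Suppose $F$ has no integer zero. Let $\mathcal O=\{\rho(g)u,\rho(g)v':g\in\Gamma\}$, and let $V$ be its span. By (3), any two elements of $\mathcal O$ have positive inner product. Hence each $P_j$ maps elements of $\mathcal O$ to positive multiples of elements of $\mathcal O$. For $a,b\in\mathcal O$ it follows that $a^TM_k\cdots M_1b\ge0$, and so
$$\mathbb E|a^T\Phi_kb|=a^T\overline M^kb\le\|a\|\|b\|.$$
Both $V$ and $V^\perp$ are invariant under every $M_t$. Choosing a basis of $V$ from $\mathcal O$ shows that the expected norm of $\Phi_k$ on $V$ is bounded. On $V^\perp$ the matrix $P_u$ vanishes, so the expected norm of $M$ there is at most $\mathbb E\mu_0+\theta=1$. Thus $\mathbb E\|\Phi_k\|$ is bounded.

Now suppose $F(g)=0$. Put $f_k=u^TM_k\cdots M_1u$. Let $q$ be the probability of a pure batch of type $u$, and let $E_k$ be the event that none occurs in the first $k$ steps. For $0<z<1$, define
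$$X(z)=\sum_{k\ge0}z^k\,\mathbb E|f_k|,\qquad Y(z)=\sum_{k\ge0}z^k\,\mathbb E\big[|f_k|\mathbf 1_{E_k}\big].$$
Define $X_0$ and $Y_0$ in the same way without absolute values.

Assume that $X(z)<\infty$ for all $z<1$. Splitting at the first pure batch of type $u$ gives
$$X=Y+q\beta_uz\,YX,\qquad X_0=Y_0+q\beta_uz\,Y_0X_0.$$
The first identity implies $q\beta_uzY(z)<1$. Also $X_0(z)=u^T(I-z\overline M)^{-1}u\to\infty$ as $z\uparrow1$, so the second implies $q\beta_uY_0(z)\to1$. Therefore
$$\limsup_{z\uparrow1}\,\big(Y(z)-Y_0(z)\big)\le0.$$

However, $Y-Y_0$ is a power series with nonnegative coefficients. One of them is positive, because
$$u^TP_v\rho(g)u=-(2F(0)^2-1)<0,$$
and a positive multiple of $P_v\rho(g)$ is a product of pure batches of types other than $u$. This is a contradiction.

Hence $X(z)=\infty$ for some $z<1$, and $\lambda:=\limsup_k(\mathbb E\|\Phi_k\|)^{1/k}>1$. The sequence $\mathbb E\|\Phi_k\|$ is submultiplicative. Fekete's lemma gives $\mathbb E\|\Phi_k\|\ge\lambda^k$ for every $k$. Both parts now follow from Fact 1. ∎

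**Proof of Theorem 3**

Let $\alpha$ be even. This case is the standard tensor-power argument (compare Ma & Ying, 2021). Put $T=\mathbb E[J_1^{\otimes\alpha}]$ and $\zeta=\operatorname{vec}(I)^{\otimes\alpha/2}$. Then
$$\mathbb E\|\Phi_k\|_F^\alpha=\zeta^TT^k\zeta.$$
The matrix $T$ is rational and symmetric. The sequence is therefore bounded exactly when $\zeta$ is orthogonal to every eigenspace of $T$ whose eigenvalue has modulus greater than one. This is decidable by exact computation with algebraic numbers.

Let $\alpha$ be odd. Take $\eta=1$ and $P_v=v'v'^T$. Use one Hessian $I+\beta_jP_j$ for each $j\ne u$, with $0<\beta_j\|P_j\|<1$. Add $G_\alpha$ Hessians $I+\beta_{u,l}P_u$ with $\beta_{u,l}\ge0$, so that $n=s+1+G_\alpha$. Each Jacobian then has the form $-\beta P_j$.

Since $\|\Phi_k\|^\alpha=\|\Phi_k^{\otimes\alpha}\|$, we apply the proof of Theorem 2(ii) to the matrices $M=\beta^\alpha P_j^{\otimes\alpha}$. Here $\theta=1$, and $\rho,u,v'$ are replaced by their $\alpha$-th tensor powers. As $\alpha$ is odd, all signs in (3) are preserved. Condition (10) becomes
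$$\sum_{l=1}^{G_\alpha}\beta_{u,l}^\alpha=\frac{n}{(u^{\otimes\alpha})^T(I-A)^{-1}u^{\otimes\alpha}},\qquad A=\frac1n\sum_{j\ne u}\beta_j^\alpha P_j^{\otimes\alpha}.$$
By Fact 2 this has a solution in nonnegative rationals, which exhaustive search finds.

In the generating function argument, split at the first occurrence of any of the $G_\alpha$ added examples. This replaces $q\beta_u$ by $\frac1n\sum_l\beta_{u,l}^\alpha$ and changes nothing else. We conclude that $\mathbb E\|\Phi_k\|^\alpha$ is bounded if and only if $F$ has no integer zero. ∎
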